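# Why Surfing Works: Near-Optimal Compressed Sensing Along the Training Path of a ReLU Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surfing (Song, Fan and Lafferty, 2019) fits the input of a generative network to data by running gradient descent on the training checkpoints in order. Its original analysis assumes that the global minimizer moves continuously during training. We prove an end-to-end guarantee with no assumption on the training path. A wide two-layer ReLU network is trained by gradient descent on samples from an isotropic signal manifold with codes in $\mathbb R^k$. The manifold may be nowhere differentiable. Surfing then recovers a code to accuracy $\alpha$ from $O(\kappa k)$ Gaussian measurements in $O(\kappa\log(1/\alpha))$ gradient steps. Here $\kappa$ is a spectral constant of the data, bounded for instance for images of an edge. On that example, direct descent on the fully trained network is trapped near its starting point. On smooth versions of it, every algorithm that queries only the final network needs $\Omega(k)$ evaluations. Finally, in high dimension, the measurement bound is optimal up to a factor $\log\kappa$ among algorithms making at most $k/20$ queries to arbitrary checkpoints, provided the data have a non-negligible linear component.

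## 1. Introduction

A generative network $G_\theta$ can serve as a prior for recovering a signal $y$ from a few linear measurements $Ay$. The usual estimator minimizes
$$f_\theta(x)=\tfrac12\|AG_\theta(x)-Ay\|^2$$
over a low-dimensional code $x$. This objective has benign geometry when the weights are random (Hand and Voroninski, 2017). When they are trained, it can have many local minima.

Song, Fan and Lafferty (2019) proposed to use the checkpoints saved during training. Their algorithm, *surfing*, minimizes the corresponding objectives in turn, starting each search where the previous one ended. In their experiments it often succeeds where descent on the final network fails. Their tracking theorem concerns a variant that searches exhaustively over nearby linear pieces, and it assumes that the global minimizer is unique and Lipschitz in training time. This leaves the main question open: why should training produce a path that can be followed?

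We answer this question in a model where training and recovery can both be analyzed completely. Gradient descent learns low frequencies first, so each checkpoint is a low-pass version of the data manifold, with a cutoff $\Lambda$ that grows in time. Its objective attracts a ball of radius about $\Lambda^{-1/2}$ toward the true code, and the frequencies not yet learned act as noise. The ratio of this noise to the attraction is controlled at every scale by one constant $\kappa$. A single set of $O(\kappa k)$ measurements therefore carries the iterate from each ball into the next.

We also show that the checkpoints are needed, and that surfing makes nearly the best use of them. Both query lower bounds come from one comparison lemma for adaptive queries to a planted Gaussian field.

The model has two main restrictions. The data are isotropic, and the network is wide and trained by regression on pairs of codes and signals.

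## 2. Background and Previous Results

Bora et al. (2017) showed that a global minimizer of $f_\theta$ is accurate once the number of measurements is of order $k$ times a logarithm of the network's Lipschitz constant. Algorithms that provably find such a point are known for networks with random weights, or weights satisfying conditions modeled on them (Hand and Voroninski, 2017; Huang et al., 2018; Daskalakis, Rohatgi and Zampetakis, 2020; Cocola, 2022). Other results assume a projection oracle for the range (Shah and Hegde, 2018) or a smooth, nearly isometric generator (Latorre, Eftekhari and Cevher, 2019). We know of no earlier global guarantee that derives the needed geometry from the training of the generator.

Coarse-to-fine optimization is classical (Blake and Zisserman, 1987), and appears in imaging as frequency marching (Barnett et al., 2017). The closest precedent is Wakin, Donoho, Choi and Baraniuk (2005). They observed that manifolds of images with edges are nowhere differentiable, and navigated them by Newton steps on deliberately blurred copies. Here the blurring comes from the spectral bias of training (Rahaman et al., 2019; Basri et al., 2019) in the kernel regime (Jacot, Gabriel and Hongler, 2018). Fyodorov (2018) studied the global minimizer of a closely related random least squares problem by the replica method.

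We use the following standard facts. Let $S=S^{k-1}$ with $k\ge3$, and let $\nabla$ denote tangential differentiation on $S$. Let $P_l$ be the Gegenbauer polynomials for $S$, with $P_l(1)=1$, and put
$$\mu_l=P_l'(1)=\frac{l(l+k-2)}{k-1}.$$
Then $|P_l'|\le\mu_l$ and $|P_l''|\le\mu_l^2$ on $[-1,1]$. Also $\mu_1=1$, $\mu_l\geq l$, $\mu_{l+1}\le3\mu_l$ and $\mu_{2l}\le4\mu_l$.

Let $A$ have $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. For a bounded set $\mathcal T$ with Gaussian width $w(\mathcal T)$, and for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,
$$\sup_{u\in\mathcal T}\big|\|Au\|-\|u\|\big|\le \frac{C}{\sqrt m}\Big(w(\mathcal T)+\sqrt\tau\,\sup_{u\in \mathcal T}\|u\|\Big)\tag{2.1}$$
(Liaw, Mehrabian, Plan and Vershynin, 2017). Throughout, $C,c>0$ are universal constants whose values may vary.

## 3. Theoretical Results

Signals are the values of a continuous map $G_*:S\to\mathbb R^n$. We allow $n=\infty$, meaning $\ell^2$. In that case $Au$ is an almost surely convergent series for each $u$, and we use continuous versions of Gaussian processes.

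**Assumption (isotropy).** For some $c_l\ge0$ with $\sum_{l\geq1} c_l=1$,
$$\langle G_*(x),G_*(x')\rangle=\xi(\langle x,x'\rangle),\qquad \xi=\sum_{l\ge1}c_lP_l .$$

By Schoenberg's theorem, this says only that $G_*$ is centered and normalized, and that its inner products depend on the angle between codes. It holds, after centering and scaling, for infinitely wide Gaussian networks of any depth. Define, for $\Lambda\ge1$,
$$W(\Lambda)=\sum_lc_l\min(\mu_l,\Lambda),\qquad \varepsilon(\Lambda)^2=\frac{W(\Lambda)}{\Lambda},\qquad \kappa=\sup_{\Lambda\ge1}\frac{W(\Lambda)}{\sum_{\mu_l\le\Lambda}\mu_lc_l}.$$
The constant $\kappa$ is large when, at some scale, the coarse part of the signal is weak compared with all the finer detail. Note that $\kappa\ge1/c_1$. Since $W(1)=1$ and $W-\Lambda W'\ge W/\kappa$, the function $\varepsilon$ decreases and $\varepsilon(\Lambda)\le\Lambda^{-1/(2\kappa)}$.

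Our main example is the *edge generator* $G_*(x)=\operatorname{sign}\langle x,\cdot\rangle\in L^2(S)$, the image of a half-lit sphere. It has $\xi=\frac2\pi\arcsin$ and is nowhere differentiable. For odd $D\ge3$, its *degree-$D$ truncation* is the generator whose kernel is the degree-$D$ Taylor polynomial of $\arcsin$, normalized so that $\xi(1)=1$. All these generators have $\kappa\le C$, uniformly in $k$ and $D$ (Lemma 6.1).

We train the ReLU network
$$G_\theta(x)=N^{-1/2}\sum_{j=1}^Nv_j\,\sigma(w_j^\top x+b_j),\qquad \sigma(u)=\max(u,0),\quad\sigma'(0):=0.$$
Initially $v_j=0$, and the $(w_j,b_j)$ are i.i.d. uniform on $S\times[-1,1]$. All parameters are updated by gradient descent with step $1/16$ on
$$\frac1{2M}\sum_{i=1}^M\|G_\theta(X_i)-G_*(X_i)\|^2,$$
where the $X_i$ are i.i.d. uniform on $S$. Let $\theta_t$ be the $t$th iterate.

Let $\lambda_l$ be the eigenvalue of the kernel $\frac1{16}\mathbb E\,\sigma(w^\top x+b)\sigma(w^\top x'+b)$ on harmonics of degree $l$. The *cutoff* at time $t$, which does not depend on the data, is
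$$\Lambda(t)=\max_{l\ge1}\ \mu_l\sqrt{\min(1,t\lambda_l)}.$$

Now fix a code $x_*$ and let $y=G_*(x_*)$. We observe $Y=Ay+e$, where $A$ is as in (2.1) and independent of training. Put $f_t(x)=\frac12\|AG_{\theta_t}(x)-Y\|^2$. The algorithm is plain surfing, restricted to the sphere.

> **Algorithm 1 (Surfing).** Input: checkpoints $t_0<\dots<t_J$ and a point $x_{-1}\in S$.
> For $j=0,\dots,J$: start from $x=x_{j-1}$, repeat
> $$x\leftarrow\frac{x-\eta_j\nabla f_{t_j}(x)}{\|x-\eta_j\nabla f_{t_j}(x)\|},$$
> and call the result $x_j$.

Write $\Lambda_j=\Lambda(t_j)$ and $\varepsilon_j=\varepsilon(\Lambda_j)$.

**Theorem 3.1.** *Let $G_*$ be isotropic with $12\kappa\le k$, let $\delta\in(0,1)$, and let $\langle x_{-1},x_*\rangle\ge-1/2$. Suppose that*

1. *$m\ge C\kappa k$ and $N,M\ge(kt_J/\delta)^C$;*
2. *$t_0=\lceil1/\lambda_1\rceil$ and $\Lambda_{j+1}\le4\Lambda_j$ for each $j$;*
3. *stage $j$ takes at least $C\kappa/(\eta_jW(\Lambda_j))$ steps, with $\eta_j\le1/W(\Lambda_j)$.*

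*Then with probability at least $1-\delta-2(J+1)e^{-cm/\kappa}$, for all $j$ and $e$ such that $\|e\|\le c\varepsilon_j/\sqrt\kappa$,*
$$\|x_j-x_*\|\le\Lambda_j^{-1/2},\qquad\|G_{\theta_{t_j}}(x_j)-y\|\le3\varepsilon_j .$$

The proof is in Section 4. A random starting point qualifies with probability at least $1-e^{-k/8}$. The error $e$ may be adversarial, so it also covers targets that lie slightly off the manifold.

The inequality in condition 2 holds whenever $t_{j+1}\le16t_j$. Since $\Lambda(t+1)\le\sqrt2\Lambda(t)$, we may use a *doubling schedule*, with $2\le\Lambda_{j+1}/\Lambda_j\le4$, $\eta_j=1/W(\Lambda_j)$ and $O(\kappa)$ steps per stage. When $e=0$, this finds the code to accuracy $\alpha$ in $O(\kappa\log(1/\alpha))$ gradient evaluations.

By Lemma 4.2, it suffices that the training time, width and sample size be $(k+L)^{C\min(k,L)}\delta^{-C}$, where $L=\lceil C\alpha^{-2}\rceil$. This is polynomial in $k$ at fixed accuracy, and polynomial in $1/\alpha$ at fixed $k$. The number of measurements depends on neither the width nor the Lipschitz constant.

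Our second result shows that direct descent fails on the same networks.

**Theorem 3.2.** *Take the edge generator and $e=0$. Fix any $k\geq3$ and $m$, a starting point $x^\circ\ne x_*$, and $r>0$. Let $t\to\infty$ with $N,M\ge(kt)^C$, and let $\ell_t\to0$. With probability tending to one, every sequence that starts at $x^\circ$, takes steps of length at most $\ell_t$, and keeps $f_t\le f_t(x^\circ)$ remains forever within distance $r$ of $x^\circ$.*

*Proof.* Let $f_*(x)=\frac12\|AG_*(x)-Ay\|^2$, and let $d$ be geodesic distance, so that $\langle G_*(x),G_*(x')\rangle=1-\frac2\pi d(x,x')$. Put $g=G_*(x^\circ)-y\neq0$ and write
$$G_*(x)-G_*(x^\circ)=a(x)g+H(x),\qquad H(x)\perp g.$$
Then $a(x)=O(d(x,x^\circ))$, and
$$f_*(x)-f_*(x^\circ)\ge a(x)\|Ag\|^2+m^{-1/2}\|Ag\|\,Z(x),$$
where $Z(x)=\sqrt m\langle Ag,AH(x)\rangle/\|Ag\|$. The process $Z$ is centered Gaussian, with covariance
$$\tfrac2\pi\big(d(x,x^\circ)+d(x',x^\circ)-d(x,x')\big)-a(x)a(x')\|g\|^2.$$

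Fix $I$. For $i=1,\dots,I$, consider the processes $v\mapsto\rho^{-i/2}Z(\exp_{x^\circ}(\rho^iv))$ on $1\le\|v\|\le2$. Their increments have variance $O(\|v-v'\|)$, so they are tight in the uniform norm. By the covariance formula, as $\rho\to0$ they converge jointly to independent copies of Lévy's Brownian field.

The covariance of that field is strictly positive definite on signed measures on the annulus, so its law has full support. It therefore exceeds 1 on the whole annulus with some probability $p>0$. On the $i$th annulus, $a(x)=O(\rho^i)$ is negligible next to $\rho^{i/2}$. Hence, with probability at least $1-(1-p)^I-o(1)$, we have $f_*>f_*(x^\circ)$ on a closed annulus surrounding $x^\circ$ within distance $r$.

Fix $I$ large and then $\rho$ small. By Lemma 4.1 below, $AG_{\theta_t}-AG^{h(t)}\to0$ uniformly in probability, with $G^{h(t)}$ as defined there. The process $A(G^{h(t)}-G_*)$ has variance tending to zero and increment variances at most those of $AG_*$. By Dudley's bound, it too tends to zero uniformly. So the barrier persists for $f_t$, and steps of length $\ell_t$ cannot cross it. ∎

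Surfing is not harmed in this limit. Use the doubling schedule and clip the steps of stage $j\ge1$ at length $\Lambda_j^{-1/2}$. The proof of Theorem 3.1 shows that clipping is inactive on its good event. All stages after $j$ together move the iterate by at most $C\kappa\Lambda_j^{-1/2}$. The final error is thus $O(\kappa\Lambda_j^{-1/2})$ with probability at least $1-\delta-2(j+1)e^{-cm/\kappa}$, however long training continues.

Our third result concerns arbitrary algorithms, including those with momentum, noise or restarts. Let $\Phi_l$ be the degree-$l$ harmonic component of $G_*$. For a sequence $h$, called a *filter*, put $G^h=\sum_lh_l\Phi_l$. Lemma 4.1 shows that in the limit of large $N$ and $M$, every checkpoint is some $G^h$.

Let $x_*$ be uniform on $S$. An algorithm knows $G_*$, receives $Y=Ay$, and makes $q$ adaptive queries. A query $(x,h)$ returns $AG^h(x)$ and the entire Jacobian $A\nabla G^h(x)$. The algorithm may be randomized and has unlimited computing power. It outputs $\hat x\in S$.

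**Theorem 3.3.**

*(a) Take the degree-$D$ truncation of the edge generator and $k\ge C$. Suppose only the fully trained generator, $h\equiv1$, is queried, and*
$$q\le c\min\Big(k,\ \frac{k\sqrt D}{m+k}\Big).$$
*Then $|\langle\hat x,x_*\rangle|\le1/2$ with probability at least $0.9$.*

*(b) Fix any finitely supported spectrum $(c_l)$ with $c_1>0$, and let $\kappa$ denote its limiting value as $k\to\infty$. Suppose $c_1\kappa\ge C\log(2\kappa)$. There is $\alpha>0$ such that the following holds for all large $k$. If*
$$m\le\frac{c\,\kappa k}{\log(2\kappa)},$$
*then any algorithm making $q\le k/20$ queries, with arbitrary filters, has $\|\hat x-x_*\|\ge\alpha$ with probability at least $0.9$.*

The proof is in Section 5. With $m=Ck$, part (a) requires $\Omega(\min(k,\sqrt D))$ evaluations for a task that surfing completes in $O(1)$. Part (b) matches Theorem 3.1 up to a factor $\log(2\kappa)$, spectrum by spectrum. Both bounds pass to finite networks for algorithms that tolerate oracle errors as large as the network's distance from $G^h$.

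## 4. Proof of Theorem 3.1

By the Funk–Hecke formula, $\langle\Phi_l(x),\Phi_{l'}(x')\rangle=\mathbb 1\{l=l'\}c_lP_l(r)$, where $r=\langle x,x'\rangle$. Put $\xi_{hh'}=\sum_l h_lh'_lc_lP_l$ and $\xi_h=\sum_l h_lc_lP_l$. For $v\perp x$ and $v'\perp x'$, differentiation gives
$$\begin{aligned}
\langle G^h(x),G^{h'}(x')\rangle&=\xi_{hh'}(r),\\
\langle\nabla G^h(x)v,G^{h'}(x')\rangle&=\xi_{hh'}'(r)\langle v,x'\rangle,\\
\langle\nabla G^h(x)v,\nabla G^{h'}(x')v'\rangle&=\xi_{hh'}'(r)\langle v,v'\rangle+\xi_{hh'}''(r)\langle v,x'\rangle\langle v',x\rangle .
\end{aligned}\tag{4.1}$$
We first show that training applies the filter $h_l(t)=1-(1-\lambda_l)^t$.

**Lemma 4.1.** *If $N\ge CT^4$, then*
$$\mathbb E\max_{t\le T}\sup_x\Big(\|A(G_{\theta_t}-G^{h(t)})(x)\|+\|A\nabla(G_{\theta_t}-G^{h(t)})(x)\|\Big)\le CT^6\Big(\sqrt{\tfrac{k\log N}{N}}+\tfrac1{\sqrt M}\Big).$$
*The same holds with $A$ replaced by the identity.*

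*Proof.* Put $\gamma=1/16$, $a_j=\sqrt Nv_j$, $\omega=(w,b)$ and $\psi(x;\omega)=\sigma(w^\top x+b)$. Write $\psi_j^t=\psi(\cdot;\omega_j^t)$, and let $\|\cdot\|_N$ be the root mean square over $j$. Then $G_{\theta_t}=\frac1N\sum_ja_j^t\psi_j^t$ and
$$a^{t+1}=(I-\gamma\Sigma_t)a^t+\gamma\Big(\frac1M\sum_i\psi_j^t(X_i)G_*(X_i)\Big)_j,\tag{4.2}$$
where $(\Sigma_t)_{jj'}=\frac1{MN}\sum_i\psi_j^t(X_i)\psi_{j'}^t(X_i)$.

As long as no $\omega_j$ has moved by more than 1, we have $|\psi_j^t|\le4$, so $0\preceq\gamma\Sigma_t\preceq I$. This gives successively $\|a^t\|_N\le t$, $\|G_{\theta_t}(x)\|\le4t$ and $\|a_j^t\|\le Ct^2$. The gradient of the loss in $\omega_j$ is then at most $Ct^3/N$. By induction, each $\omega_j$ moves by at most $\nu=CT^4/N\le1$ up to time $T$.

Let $F$ be $AG_*$ or $G_*$. Condition on $A$, and let $\beta$ be the $L^2(S)$ norm of $F$; note that $\mathbb E\beta\le1$. In the first case replace $a_j$ by $Aa_j$, so that (4.2) holds with $F$ in place of $G_*$. Define $\bar a_0=0$ and
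$$\bar F_t=\mathbb E_\omega[\bar a_t(\omega)\psi(\cdot;\omega)],\qquad\bar a_{t+1}(\omega)=\bar a_t(\omega)+\gamma\int_S\psi(x;\omega)(F-\bar F_t)(x)\,dx .$$
Then $\bar F_t$ is $F$ filtered by $h(t)$, and $\|\bar a_t(\omega)\|\le t\beta$.

The differences $\Delta_j^t=a_j^t-\bar a_t(\omega_j^0)$ satisfy $\Delta^{t+1}=(I-\gamma\Sigma_t)\Delta^t+\gamma r^t$, where
$$r_j^t=\frac1M\sum_i\psi_j^t(X_i)\Big[F(X_i)-\frac1N\sum_{j'}\bar a_t(\omega_{j'}^0)\psi_{j'}^t(X_i)\Big]-\int_S\psi_j^0\,(F-\bar F_t).$$
Replacing $\psi^t$ by $\psi^0$ changes this by at most $C\nu T\beta$ in expectation. Two Monte Carlo errors remain, one over $j'$ and one over $i$. Their mean squares are at most $CT^2\beta^2/N$ and $C\beta^2/M$. Summing over $t$,
$$\mathbb E\max_{t\le T}\|\Delta^t\|_N\le CT^2(\nu+N^{-1/2}+M^{-1/2})\beta .$$

In the network's value and Jacobian, replace $a_j^t$ by $\bar a_t(\omega_j^0)$ and then $\omega_j^t$ by $\omega_j^0$. The cost is at most $C\|\Delta^t\|_N+CT\beta(\nu+\pi(x))$, where $\pi(x)$ is the fraction of $j$ with $|w_j^{0\top}x+b_j^0|\le2\nu$.

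What remains is controlled by averages of i.i.d. Hilbert-valued terms of norm at most $CT\beta$, multiplied by the indicators $\mathbb 1\{w_j^{0\top}x+b_j^0>0\}$. Halfspaces cut $N$ points in at most $(eN)^{k+2}$ ways. By symmetrization and the bounded differences inequality, these averages deviate from their means by at most $CT\beta\sqrt{k\log N/N}$ in expectation, uniformly in $x$. Likewise $\mathbb E\sup_x\pi(x)\le2\nu+C\sqrt{k\log N/N}$. Summing over $t\le T$ and averaging over $A$ proves the lemma. ∎

**Lemma 4.2.** *The sequence $\lambda_l\mu_l^2$, $l\ge1$, is positive and decreases to zero. Moreover, for $l\geq2$,*
$$\lambda_2\mu_2\le\lambda_1/k,\qquad\lambda_{2l}\mu_{2l}^2\le\tfrac3k\lambda_l\mu_l^2,\qquad1/\lambda_l\le(k+l)^{C\min(k,l)}.$$

*Proof.* By Bach (2023, Section 4.1),
$$\mathbb E\,\psi(x;\omega)\psi(x';\omega)=\frac16+\frac{\langle x,x'\rangle}{2k}+\frac{\mathbb E|w^\top x|^3}{24}\|x-x'\|^3 .$$
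Let $e_l$ be the eigenvalues of the last term. Rodrigues' formula and $l$ integrations by parts give
$$\frac{e_{l+1}}{e_l}=\frac{l-3/2}{l+k+1/2}.$$
Also $ck^{-3/2}\le e_0\le1/(6k)$. Hence $|e_1|\le1/(4k^2)$, so $16\lambda_1=1/(2k^2)-|e_1|\ge|e_1|$, while $16\lambda_2=|e_1|/(2k+3)$. Since $\mu_2=2k/(k-1)\le3$, we get $\lambda_2\mu_2\le\lambda_1/k$ and $\lambda_2\mu_2^2\le\lambda_1$.

For $l\ge2$, put $z=l+k-2$. Then
$$\frac{\lambda_{l+1}\mu_{l+1}^2}{\lambda_l\mu_l^2}=\frac{(l-\frac32)(l+1)^2}{l^2}\cdot\frac{(z+1)^2}{z^2(z+\frac52)}\le\frac{l+\frac12}{z}=\Big(1+\frac{k-\frac52}{l+\frac12}\Big)^{-1}.$$
The product of these bounds from $l$ to $2l-1$ is at most $(1+(k-\frac52)/2)^{-1}\le3/k$, and the infinite product vanishes. Finally, $\lambda_2/\lambda_l=\prod_{i=2}^{l-1}\big(1+\frac{k+2}{i-3/2}\big)$ is at most both $(2k+5)^l$ and $(Cl)^{k+2}$. ∎

Fix a stage $j$. Write $h=h(t_j)$, $\Lambda=\Lambda_j\geq1$, $W=W(\Lambda)$ and $\varepsilon=\varepsilon_j$, and let $s=\sum_lh_l\mu_lc_l$.

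**Lemma 4.3.** *We have*
$$\frac W{2\kappa}\le s\le W,\qquad\sum_l(1-h_l)^2c_l\le\varepsilon^2,\qquad\sum_lh_l\mu_l^2c_l\le13\Lambda s .$$

*Proof.* Let $t=t_j$, and let $L$ be the last index with $\mu_L\le\Lambda$. An index attaining the maximum in the definition of $\Lambda(t)$ is at least $L$. By monotonicity, $t\lambda_l\mu_l^2\ge\Lambda^2$ for $l\le L$. For $l>L$, the definition gives $t\lambda_l\mu_l^2\le\Lambda^2$.

Since $1-h_l\le1/(1+t\lambda_l)$ and $h_l\le t\lambda_l$,
$$1-h_l\le\min(\tfrac12,\mu_l^2/\Lambda^2)\quad(l\le L),\qquad h_l\le\Lambda^2/\mu_l^2\quad(l>L).$$
The first two claims follow.

For the third, indices $l<2(L+1)$ have $\mu_l\le12\Lambda$ and contribute at most $12\Lambda s$. For the other indices, Lemma 4.2 gives $h_l\mu_l^2\le\frac3k\,t\lambda_{L+1}\mu_{L+1}^2\le3\Lambda^2/k$. They contribute at most $3\Lambda W/k\le6\kappa\Lambda s/k\le\Lambda s$. ∎

Let $\rho_j=1/(4\sqrt{\Lambda_j})$. Let $B_j$ be the geodesic ball about $x_*$ of radius $\rho_j$ if $j\ge1$, and of radius $2\pi/3$ if $j=0$.

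We have $\varepsilon_J^{-2}\le\Lambda_J\le\sqrt{t_J}$. So by Markov's inequality, with probability at least $1-\delta$, both errors in Lemma 4.1 with $T=t_J$ are at most $\zeta=c\varepsilon_J/\kappa$. Call this event $\mathcal E$.

**Lemma 4.4.** *On $\mathcal E$, outside an event of probability $2e^{-cm/\kappa}$, the following holds. If $\|e\|\le c\varepsilon/\sqrt\kappa$, then for every $x\in B_j$, with $r=\langle x,x_*\rangle$,*
$$\frac s2\le\xi_h'(r)\le s,\qquad\big\|\nabla f_{t_j}(x)+\xi_h'(r)(x_*-rx)\big\|\le\frac{s\rho_j}{32}.$$

*Proof.* Let $R$ be the radius of $B_j$ and $Q=\sum_l h_l^2\mu_l^2c_l$. We first prove the bounds on $\xi_h'$, together with
$$QR^2\le Cs,\qquad sR^2\le C\varepsilon^2.\tag{4.3}$$
For $j\ge1$ these follow from Lemma 4.3, using $\xi_h'(r)\ge s-13\Lambda s(1-r)$ and $1-r\le\rho_j^2/2$.

For $j=0$ we have $1\le t_0\lambda_1\le2$. So $\Lambda\le\sqrt2$, $h_1\ge1/2$, and $h_l\mu_l\le2/k$ for $l\ge2$. Thus
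$$\sum_{l\ge2}h_l\mu_lc_l\le2/k\le c_1/6\le h_1c_1/3.$$
This sum is therefore at most $s/4$, which gives $\xi_h'\ge s/2$ on all of $[-1,1]$. Also $Q\le s\leq\sqrt2\varepsilon^2$, which gives (4.3).

By (4.1), for unit tangent vectors $v,v'$ at $x,x'$,
$$\|\nabla G^h(x)v\|^2\le s,\qquad\|G^h(x)-G^h(x')\|^2\le s\|x-x'\|^2,$$
$$\|\nabla G^h(x)v-\nabla G^h(x')v'\|^2\le s\|v-v'\|^2+3Q\|x-x'\|^2 .$$
The last bound uses $|\langle v,x'\rangle|\le\|x-x'\|$. By Lemma 4.3, $\|G^h(x_*)-y\|\le\varepsilon$. Consider the sets
$$\mathcal U=\{\nabla G^h(x)v/\sqrt s\},\qquad\mathcal R=\{(G^h(x)-y)/\varepsilon\},$$
where $x\in B_j$ and $v$ is a unit tangent vector at $x$. By (4.3), both lie in a ball of radius $C$, and both are $C$-Lipschitz images of the parameters $((x-x_*)/R,v)$. These parameters lie in a ball of radius 2 in $\mathbb R^{2k}$. By the Sudakov–Fernique inequality, both sets have width at most $C\sqrt k$.

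Apply (2.1) to $(\mathcal U\cup\{0\})\pm(\mathcal R\cup\{0\})$ with $\tau=cm/\kappa$, and polarize. On $B_j$ we get $\|A\nabla G^h(x)\|\le C\sqrt s$, $\|A(G^h(x)-y)\|\le C\varepsilon$, and
$$\big\|(A\nabla G^h(x))^\top A(G^h(x)-y)-\nabla G^h(x)^\top(G^h(x)-y)\big\|\le C\sqrt{\frac{k+\tau}m}\,\sqrt s\,\varepsilon .$$
By (4.1), $\nabla G^h(x)^\top(G^h(x)-y)=-\xi_h'(r)(x_*-rx)$.

Passing to the finite network and including $e$ adds an error of at most
$$\zeta(C\varepsilon+\zeta+\|e\|)+C\sqrt s\,(\zeta+\|e\|).$$
Since $s\ge1/(2\kappa)$, a suitable choice of constants makes the total error an arbitrarily small multiple of $\sqrt s\,\varepsilon/\sqrt\kappa$. On the other hand, $s\ge W/(2\kappa)$ gives $s\rho_j\ge\sqrt s\,\varepsilon/(4\sqrt{2\kappa})$. ∎

*Proof of Theorem 3.1.* Take a union bound in Lemma 4.4 over the stages. As $\varepsilon_j$ is nonincreasing, the condition on $e$ at one stage implies it at all earlier ones.

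Let $x\in B_j$ make angle $\phi$ with $x_*$. Before normalization, the next iterate is $x+a(x_*-rx)+u$, where
$$\eta_js/2\le a\le\eta_js\le1,\qquad u\perp x,\qquad\|u\|\le\eta_js\rho_j/32.$$
Radial projection from the tangent plane to $S$ is 1-Lipschitz. Also $\arctan(a\sin\phi)\ge a\phi/4$ for $\phi\le2\pi/3$. The new angle therefore satisfies
$$\phi'\le\phi-\arctan(a\sin\phi)+\|u\|,\qquad\text{so}\qquad\phi'-\frac{\rho_j}4\le\Big(1-\frac{\eta_js}8\Big)\Big(\phi-\frac{\rho_j}4\Big).$$
The iterates thus stay in $B_j$, and for $j\ge1$ each step has length at most $2\rho_j$.

The radius of $B_j$ is at most $C\rho_j$, and $s\ge W/(2\kappa)$. So after the stated number of steps, $\phi\le\rho_j/2\le\rho_{j+1}$, and $x_j\in B_{j+1}$. Since $x_{-1}\in B_0$, induction gives the first claim. Finally,
$$\|G_{\theta_{t_j}}(x_j)-y\|\le\zeta+\sqrt s\rho_j+\varepsilon_j\le3\varepsilon_j.\qquad∎$$

## 5. Proof of Theorem 3.3

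We compare the true oracle with one that reveals only a single linear measurement of $x_*$ per query. Comparisons with an uninformative process are a known tool for query lower bounds; see Simchowitz, El Alaoui and Recht (2018). The difficulty here is that the observations are noiseless, so the unexplored part of the signal must play the role of the noise.

Rescale $A$ to have $\mathcal N(0,1)$ entries, and fix the algorithm's coins. Denote the queries by $(x_j,h^j)$, and treat $\hat x$ as an unanswered query $x_{q+1}$. Fix $u\in(0,1]$. We enlarge the history as follows.

- At the start, record a point $x_0$, uniform subject to $\langle x_0,x_*\rangle=\sqrt{1-u}$, and the vector $AG_*(x_0)$. Put $E_0=\operatorname{span}(x_0)$.
- When $x_j$ is chosen, extend $E_{j-1}$ by one dimension, by a fixed rule, to a space $E_j\ni x_j$. Record the projection $p_j$ of $x_*$ on $E_j$, and put $z_j=x_*-p_j$.
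- If $\|z_j\|^2<3u/4$, *stop* without answering.

If the process never stops, then $x_*$ is at distance at least $\sqrt{3u/4}$ from the line through $\hat x$.

Write $D_i=\nabla G^{h^i}(x_i)$. Let $V_j$ be the span of $G_*(x_0)$, the vectors $G^{h^i}(x_i)$ and the ranges of $D_i$, for $i\le j$. The first $j$ answers reveal $A$ on $V_j$. Put
$$d_j=\|y-P_{V_j}y\|^2,\qquad R_j=A(y-P_{V_j}y).$$

Let $v\in E_j^\perp$, $i,i'\le j$ and $v'\perp x_{i'}$. By (4.1), $D_iv$ is orthogonal to $G_*(x_0)$ and $G^{h^{i'}}(x_{i'})$, and
$$\langle D_iv,D_{i'}v'\rangle=K_{ii'}\langle v,v'\rangle,\qquad\langle D_iv,y\rangle=\beta_i\langle v,x_*\rangle,$$
where $K_{ii'}=\xi'_{h^ih^{i'}}(\langle x_i,x_{i'}\rangle)$ and $\beta_i=\xi'_{h^i}(\langle x_i,x_*\rangle)$.

Gram–Schmidt with respect to $K$ yields a combination $L_j$ of $D_1,\dots,D_j$, defined on $E_j^\perp$. It is either zero or an isometry with range orthogonal to $V_{j-1}$. It satisfies $\langle L_jv,y\rangle=g_j\langle v,x_*\rangle$, where $g_j$ is the same combination of the $\beta_i$, and $g_j=0$ if $L_j=0$. Extend $L_j$ by zero on $E_j$. Then
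$$\sum_{i\le j}g_i^2=\sup\{(a^\top\beta)^2:a\in\mathbb R^j,\ a^\top Ka\le1\}.\tag{5.1}$$

Define $I_j$ like $V_j$, but using only the vectors $D_iv$ with $v\in E_j\cap x_i^\perp$. Define $I_j^-$ in the same way, still with $E_j$, but omitting $i=j$. The orthogonality relations give
$$P_{V_j}y=P_{I_j}y+\sum_{i\le j}g_iL_iz_j,\qquad P_{V_{j-1}}y=P_{I_j^-}y+\sum_{i<j}g_iL_iz_j.\tag{5.2}$$
By (4.1), $P_{I_j}y$, $P_{I_j^-}y$, the $g_i$ and $d_j$ are all determined by the queries and $p_j$.

**Lemma 5.1.** *Suppose that for all choices of queries, and all $j\le q$ with $\|z_j\|^2\ge3u/4$,*
$$\sum_{i\le j}g_i^2\le B,\qquad d_j\ge d,$$
*where $d_0\le C_0d$ and $uB\le C_0d$. If $q\le k/20$ and $k\geq C$, then*
$$\mathbb P(\text{stop})\le\frac{C_1}{k}\Big(1+(m+k)\frac{uB}d\Big),$$
*with $C_1$ depending only on $C_0$.*

*Proof.* Constants in this proof may depend on $C_0$. Sums and maxima run over the steps before stopping.

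*The true law.* Let $U_j=V_j\ominus V_{j-1}$. By (5.2),
$$y_j:=P_{U_j}y=y_j^0+g_jL_jz_j,\qquad y_j^0=P_{I_j}y-P_{I_j^-}y,$$
and the two summands are orthogonal. Given $x_*$ and the history, $A$ is known on $V_{j-1}+\operatorname{span}(y)$ and is standard Gaussian on the orthogonal complement. So the restriction of $A$ to $U_j$ has independent Gaussian rows, with
$$\text{mean }R_{j-1}y_j^\top/d_{j-1},\qquad\text{row covariance }I-y_jy_j^\top/d_{j-1}.\tag{5.3}$$
The least eigenvalue of this covariance is at least $d_j/d_{j-1}\ge1/C_0$.

*Two moment bounds.* We have $R_j=R_{j-1}-Ay_j$. By (5.3), $R_j/d_j$ is a martingale whose increments have conditional variance $1/d_j-1/d_{j-1}$ in each coordinate. Since $\mathbb E\|R_0/d_0\|^2=m/d_0$, Doob's inequality gives
$$\mathbb E\max_j\|R_j\|^2\le4d_0^2m/d\le Cmd.\tag{5.4}$$

Next let $\Gamma_j=\sum_{i\le j}g_iAL_i$, an $m\times k$ matrix. Its increments have conditional means $g_j^2R_{j-1}z_j^\top/d_{j-1}$, whose norms sum to at most $B\sqrt u\max_j\|R_j\|/d$. The centered increments, tested against any two unit vectors, are conditionally Gaussian with variances summing to at most $B$. Apply the exponential maximal inequality and take a union bound over $1/4$-nets of the two unit spheres. With (5.4), this gives the operator norm bound
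$$u\,\mathbb E\max_j\|\Gamma_j\|^2\le CuB(m+k)+Cu^2B^2m/d\le CuB(m+k).\tag{5.5}$$

*The reference law.* Define $\mathbb Q$ by replacing $y_j$ in (5.3) with $y_j^0$, and $R_{j-1}$ with
$$Y-AP_{I_j^-}y=R_{j-1}+\Gamma_{j-1}z_j.$$
Both replacements are functions of the history, including $p_j$. The law of the initial pair $(Y,AG_*(x_0))$ does not depend on $z_0$. Hence under $\mathbb Q$, given the history, $z_j$ remains uniform on its sphere in $E_j^\perp$.

It follows that $1-\|z_j\|^2/u$ evolves as the squared norm of the first $j$ coordinates of a uniform unit vector in $\mathbb R^{k-1}$. As $q\le k/20$, we get $\mathbb Q(\text{stop})\le e^{-ck}$.

*Comparison.* Consider two Gaussians with covariances between $I/C_0$ and $I$. Their relative entropy is at most $C$ times the sum of the squared distance between the means and the squared Frobenius distance between the covariances. So step $j$ contributes at most
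$$\frac C{d^2}\Big(ug_j^2\|R_{j-1}\|^2+u\|\Gamma_{j-1}\|^2\|y_j^0\|^2\Big)+\frac{Cm\,ug_j^2}{d}.$$
We have $\sum g_j^2\le B$ and $\sum\|y_j^0\|^2\le d_0$. The chain rule with (5.4) and (5.5) gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le C(m+k)uB/d$. The lemma follows from
$$\mathbb P(\text{stop})\log\frac1{\mathbb Q(\text{stop})}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\qquad∎$$

**Lemma 5.2.** *Let $r=\|p_j\|^2$, where $j\le k/20$ and the process has not stopped. In either part of Theorem 3.3, with $u=1$ in part (a), as $k\to\infty$,*
$$d_j\ge1-\xi(r)-(1-r)\xi'(r)-o(1),\qquad\sum_{i\le j}g_i^2\le\xi'(r)+o(1).$$
*The errors are uniform over the queries, and in part (a) over $D$.*

*Proof.* Let $k'=\dim E_j^\perp$, and let $z$ range over the sphere of radius $\sqrt{1-r}$ in $E_j^\perp$. The map $z\mapsto G_*(p_j+z)$ has the rotation-invariant kernel $\tau\mapsto\xi(r+(1-r)\tau)$. Its harmonic components of degrees 0 and 1 have squared norms
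$$\mathbb E\,\xi(r+(1-r)\tau),\qquad k'\,\mathbb E\,\tau\,\xi(r+(1-r)\tau),$$
where $\tau$ is a coordinate of a uniform unit vector in $\mathbb R^{k'}$.

By Taylor expansion, these equal $\xi(r)+o(1)$ and $(1-r)\xi'(r)+o(1)$. In part (a) this is uniform in $D$, because $r\le1/4$, $|\xi|\le1$, and $\xi''$ is bounded on $[-\frac58,\frac58]$ independently of $D$.

By (5.2), the projection of the map on $V_j$ is affine in $z$. Its constant and linear parts are therefore the projections of these two components. They have squared norms $\|P_{I_j}y\|^2$ and $(1-r)\sum_{i\leq j} g_i^2$, whose sum is $1-d_j$. Projection does not increase norms, so both claims follow. ∎

*Proof of Theorem 3.3(a).* Take $u=1$, so that $\|p_j\|\le1/2$ before stopping. Write $\xi(r)=\sum_l a_lr^l$. For $0\le r\le1/4$,
$$1-\xi(r)-(1-r)\xi'(r)=\sum_la_l\big(1-r^l-l(1-r)r^{l-1}\big)\ge a_3/2\ge c,$$
since every term is nonnegative. By Lemma 5.2, we may take $d$ to be a universal constant.

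To bound $B$, write $\xi'(r)=\sum_l w_lr^l$, where $l$ is even, $l\le D-1$ and $w_l\asymp(l+1)^{-1/2}$. For $b\in\mathbb R^j$, put $Q_l=\|\sum_ib_ix_i^{\otimes l}\|^2$, so that $b^\top Kb=\sum_l w_lQ_l$.

We use an inequality of Vybíral (2020): a $j\times j$ correlation matrix $\Sigma$ satisfies $\Sigma\circ\Sigma\succeq\mathbf 1\mathbf 1^\top/j$. Indeed, if $\Sigma_{ii'}=\langle u_i,u_{i'}\rangle$ with unit $u_i\in\mathbb R^j$, then $\|\sum_i b_iu_iu_i^\top\|_F^2\ge(\sum_i b_i)^2/j$ by comparison with the trace.

With the Schur product theorem, this gives $Q_{l'}\ge Q_l/q$ for even $l'\ge l$. So if $b^\top Kb\le1$, then $Q_l\le q/\sum_{l'\ge l}w_{l'}$. Since $\beta_i=\xi'(\langle x_i,p_j\rangle)$,
$$|b^\top\beta|\le\sum_lw_l2^{-l}\sqrt{Q_l}\le\sqrt q\sum_l\frac{w_l2^{-l}}{(\sum_{l'\ge l}w_{l'})^{1/2}}\le C\sqrt q\,D^{-1/4}.$$
In the last step, the inner sum is at least $c\sqrt D$ for $l\le D/2$, and the remaining terms total $O(2^{-D/2})$.

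By (5.1), we may take $B=Cq/\sqrt D$. Lemma 5.1 now gives $\mathbb P(\text{stop})\le0.1$. ∎

*Proof of Theorem 3.3(b).* As $k\to\infty$, we have $\mu_l\to l$ and $\xi\to\bar\xi$ coefficientwise, where $\bar\xi(r)=\sum_l c_lr^l$. Hence for some $L$,
$$\kappa=1+\frac{(L+1)T}{\sum_{l\le L}lc_l},\qquad T=\sum_{l>L}c_l.$$
Put $\ell=\log(2\kappa)$ and $v=\ell/(L+1)$. Since $L+1\ge(\kappa-1)c_1$, the hypothesis gives $v\le1/2$.

For $l>L$ we have $vl\ge\ell\ge1$, so $vl(1-v)^{l-1}\le2\ell e^{-\ell}=\ell/\kappa$. Thus
$$v\bar\xi'(1-v)\le\frac{\ell T}{\kappa-1}+\frac{\ell T}\kappa\le\frac{3\ell T}\kappa,\qquad\Delta:=1-\bar\xi(1-v)\ge\frac T2 .$$
In particular, $v\bar\xi'(1-v)/\Delta\le6\ell/\kappa\le1/2$.

Take $u=4v/3$, so that $\|p_j\|^2\le1-v$ before stopping. Both $\bar\xi'(r)$ and $\bar\xi(r)+(1-r)\bar\xi'(r)$ are nondecreasing on $[0,1]$. By Lemma 5.2, for large $k$ we may take $d=\Delta/3$ and $B=2\bar\xi'(1-v)$. By monotonicity and convexity of $\bar\xi$,
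$$d_0\le2\big(1-\xi(\sqrt{1-u})\big)\le2\big(1-\bar\xi(1-u)\big)+o(1)\le3\Delta.$$
Since $uB/d\le48\ell/\kappa$, Lemma 5.1 gives
$$\mathbb P(\text{stop})\le C\Big(\frac1k+\frac{(m+k)\ell}{\kappa k}\Big)\le0.1 .$$
The claim follows with $\alpha=\sqrt v$. ∎

## 6. Comment on the Data Model

Every smooth isotropic generator satisfies $\kappa\le\xi'(1)/c_1$. The next lemma shows that $\kappa$ can stay bounded while $\xi'(1)$ diverges.

**Lemma 6.1.** *The edge generator and all its truncations have $\kappa\le C$.*

*Proof.* The odd Taylor coefficients of $\arcsin$ are of order $l^{-3/2}$. So on $[0,2]$,
$$1-\xi(1-u)\asymp\chi(u):=\min(\sqrt u,\,u\sqrt D),$$
with $D=\infty$ for the edge generator.

Run Brownian motion on $S$ with generator $\Delta_S/(k-1)$. Let $1-U_s$ be its inner product with its starting point at time $s\le1$. Then $\mathbb EP_l(1-U_s)=e^{-s\mu_l}$. The cases $l=1,2$ give $\mathbb EU_s\asymp s$ and $\mathbb EU_s^2\le3s^2$. By the Jensen and Paley–Zygmund inequalities,
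$$\Psi(s):=\sum_lc_l\min(s\mu_l,1)\asymp\mathbb E[1-\xi(1-U_s)]\asymp\chi(s).$$
So for a universal $b>1$ and all $s\le1/b$, we have $\Psi(bs)\ge2\Psi(s)$. Then
$$sW(1/s)=\Psi(s)\le\Psi(bs)-\Psi(s)\le bs\sum_{\mu_l\le1/s}\mu_lc_l .$$
This bounds the ratio defining $\kappa$ for $\Lambda\ge b$. For $\Lambda<b$ the ratio is at most $b/c_1$. Finally $c_1\ge2/\pi$, because every monomial has nonnegative Gegenbauer coefficients. ∎

Exact isotropy is not needed in Theorem 3.1. Suppose the data are $HG_*(x)$ for a linear map $H$ with $\|H^\top H-I\|\le c/\sqrt\kappa$. The proof of Lemma 4.1 gives the path $HG^{h(t)}$. In Lemma 4.4, widths grow by at most a factor 2, and the inner products change by at most $Cc\sqrt s\,\varepsilon/\sqrt\kappa$. This is within the allowed error, so the theorem still holds.

## 7. Discussion

For isotropic data, the training path of a wide ReLU network is a coarse-to-fine homotopy that can be followed with $O(\kappa k)$ measurements. The proof never needs the global minimizer to be unique or continuous in time. It needs only that each checkpoint deliver the iterate into the region attracted by the next.

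The results also offer an explanation for the gap that Song, Fan and Lafferty observed. Fine detail learned late in training contributes little to the values of the generator but dominates its derivatives. It therefore obstructs descent on the final network, while the earlier checkpoints retain useful gradients.

Several questions remain. The analysis does not cover adversarial or variational training, where the codes are not given, or feature learning in narrow networks. The lower bounds count queries rather than running time. A factor $\log\kappa$ still separates them from the upper bound.
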